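# The Sample Complexity of Convex Energy Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many predictors compute their output by minimizing a convex energy over latent variables. For feed-forward networks, bounding the ℓ1 norms of the weights makes the sample complexity independent of the width. This paper determines what the same constraint gives for convex energies whose size, structure and potentials are all learned. With Lipschitz potentials and $d$ inputs, the sample complexity at accuracy $\varepsilon$ is $2^{\Theta(1/\varepsilon)}\log d$, with no dependence on the number of latent variables. It is $2^{\Theta(1/\sqrt\varepsilon)}\log d$ with smooth potentials, and $\varepsilon^{-\Theta(1/\sqrt\lambda)}\log d$ with smooth potentials and a quadratic regularizer of strength $\lambda$. In each case the exponent matches the iteration count of an accelerated gradient method. The lower bounds hold for every learner, even without noise. We also show that convexity is necessary, and we derive width-independent bounds for input convex networks and for linear programming certificates of ReLU networks.

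## 1 Introduction

An *energy model* predicts $h(x)=\min_z E(x,z)$, where $z$ is a vector of latent variables. The energy is often made convex in $z$ so that the minimum can be computed. Convex problems of this kind underlie hinge-loss Markov random fields [3], input convex networks [2], optimization layers [1], and certified training [27].

Such models can be very large, so one wants generalization bounds that depend on the magnitude of the weights and not on their number. For feed-forward networks, bounds of this type go back to Bartlett [4]. With ℓ1-bounded weights and fixed depth, $O(\varepsilon^{-2}\log d)$ examples suffice at every width [5,13]. The bounds we know for predictors defined by optimization either fix the structure of the model or grow with its size (Section 8). To our knowledge, the following question has been open:

> Do ℓ1 bounds on the weights of a convex energy control its sample complexity, independently of its size? If so, at what rate?

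One instance arises in adversarial robustness. Yin et al. [29] noted that defenses based on convex relaxations usually lack generalization guarantees, and proposed ℓ1 constraints as a way to avoid polynomial dependence on the dimension. Their bound covers a semidefinite surrogate for one hidden layer, but not the linear programming relaxation.

We answer the question with matching upper and lower bounds. For small $\varepsilon$ and large $d$ they are as follows.

| Potentials | Sample complexity |
|---|---|
| Convex and Lipschitz | $2^{\Theta(1/\varepsilon)}\log d$ |
| Convex with $(p-1)$-Hölder gradient, $1<p\le2$ | $2^{\Theta(\varepsilon^{-1/p})}\log d$ |
| Convex and smooth, with regularizer $\lambda$ | $\varepsilon^{-\Theta(1/\sqrt\lambda)}\log d$ |
| Any fixed non-convex scalar potential | $2^{\Omega(d)}$ at some constant $\varepsilon$ |

Norms therefore do suffice, but without strong convexity the cost is exponential in a power of $1/\varepsilon$.

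**Outline.** Section 2 illustrates the main ideas, and Section 3 collects standard tools. Section 4 defines the models. Section 5 gives an inference algorithm and a merged version of it that covers all models at once. Section 6 states the results, and Section 7 proves the upper bound. Sections 8 and 9 cover earlier work and open questions. The remaining proofs are in the appendices.

## 2 Motivation

Write $t_+=\max(t,0)$. For $z,z'\in[-1,1]$ and an input bit $x\in\{\pm1\}$, consider the two hinges
$$\big(z-z'-(1-x)\big)_+ + \big(z'-z-(1-x)\big)_+ .$$
Their sum is $|z-z'|$ when $x=1$ and zero when $x=-1$. An input bit can thus switch a *tie* between two variables on or off.

Now take two tracks of variables $z_{t,+},z_{t,-}$ for $0\le t\le n$, and pin $z_{0,\pm}=z_{n,\pm}=\pm1$. Between times $t-1$ and $t$, tie each track to itself if $x_t=1$, and to the other track if $x_t=-1$. With an even number of crossings the minimum energy is $0$. With an odd number, two chains must each travel between $1$ and $-1$, and the minimum is $4$. Scaled to unit total weight, the model computes parity with a gap of order $1/n$.

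Adding tracks costs nothing after this scaling, since the gap and the total weight grow together. We will see that with enough tracks *every* Boolean function of $n$ bits has a gap of order $1/n$. This forces the exponential lower bound.

### 2.1 Merging Variables

For the upper bound, consider a gradient step on the energy. Each term reads a signed average of variables. If the step size of a variable is inversely proportional to its total weight, then each variable also reads a signed average of terms.

Signed averages cannot leave a symmetric convex set. We can therefore merge all variables into one node that carries such a set, and all terms into another. The merged iteration does not depend on the model, and each step multiplies its complexity by a constant. With smoothing and acceleration, $O(1/\varepsilon)$ steps are enough.

## 3 Preliminaries

Unless stated otherwise, norms and Lipschitz constants are Euclidean. Functions are applied to vectors in $\mathbb R^m$ coordinate by coordinate.

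### 3.1 Rademacher Complexity and Sample Complexity

**Definition 1.** For bounded $K\subseteq\mathbb R^m$, let $\mathfrak R(K)=\frac1m\mathbb E\sup_{u\in K}\langle\sigma,u\rangle$, where $\sigma$ is uniform on $\{\pm1\}^m$. For a function class $\mathcal H$ and a sample $S$ of $m$ points, $\mathfrak R_S(\mathcal H)$ is the complexity of the restriction of $\mathcal H$ to $S$.

The functional $\mathfrak R$ is additive under Minkowski sums and unchanged by convex hulls. It does not increase under a fixed 1-Lipschitz scalar map [25, Ch. 26]. For a 1-Lipschitz $\psi:\mathbb R^n\to\mathbb R$, Maurer's inequality [16] gives
$$\mathfrak R\{\psi(u_1,\dots,u_n):u_i\in K_i\}\le\sqrt2\sum_i\mathfrak R(K_i).\tag{1}$$

**Definition 2.** The *sample complexity* $m_{\mathcal H}(\varepsilon)$ is the least $m$ for which some learner has the following guarantee. Given $m$ independent examples from any distribution on $\mathcal X\times[-1,1]$, it outputs a function $\hat h$, not necessarily in $\mathcal H$, with
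$$\mathbb E|\hat h(x)-y|\le\inf_{h\in\mathcal H}\mathbb E|h(x)-y|+\varepsilon .$$

If $\mathfrak R_S(\mathcal H)\le\varepsilon/3$ for all $S$ of size $m$, approximate empirical risk minimization gives $m_{\mathcal H}(\varepsilon)\le m$ [25, Ch. 26].

### 3.2 Accelerated Gradient Methods

Let $F$ be convex with $\beta$-Lipschitz gradient on a finite-dimensional inner product space. Let $\Pi$ be the projection onto a compact convex set containing $0$, and let $z^*$ minimize $F$ on that set. Starting from $z^{-1}=z^0=0$, iterate
$$y=z^t+\theta_t(z^t-z^{t-1}),\qquad z^{t+1}=\Pi\big(y-\nabla F(y)/\beta\big).$$
There is a universal sequence $\theta_t\in[0,1]$ for which [6, Thm. 10.34]
$$F(z^T)-F(z^*)\le2\beta\|z^*\|^2/T^2.\tag{2}$$
If $F$ is also $\lambda$-strongly convex, a constant $\theta_t\in[0,1]$ depending only on $\beta/\lambda$ gives [6, Thm. 10.42]
$$F(z^T)-F(z^*)\le e^{-T\sqrt{\lambda/\beta}}\Big(F(0)-F(z^*)+\tfrac\lambda2\|z^*\|^2\Big).\tag{3}$$

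## 4 Convex Energy Models

Fix an *arity* $r\ge1$ and a class $\mathcal G$ of *features* $g:\mathcal X\to[-1,1]$. The *affine features* on $[-1,1]^d$ are the maps $\langle w,x\rangle+b$ with $\|w\|_1+|b|\le1$. They satisfy $\mathfrak R_S(\mathcal G)\le\sqrt{2\ln(2d+2)/m}$ by Massart's lemma.

**Definition 3.** Let $\Psi$ be the set of 1-Lipschitz functions $\psi:\mathbb R^{2r}\to\mathbb R$ with $|\psi(0)|\le1$. A *1-potential* is a function $\phi(\xi,u)$ in $\Psi$, with $\xi,u\in\mathbb R^r$, that is convex in $u$. For $1<p\le2$, a *$p$-potential* is a differentiable 1-potential with $\|\nabla\phi(w)-\nabla\phi(w')\|\le\|w-w'\|^{p-1}$ for all $w,w'$.

**Definition 4.** Let $p\in[1,2]$ and $\lambda\in[0,1]$. A *Convex Energy Model (CEM)* with $k$ latent variables is a finite sum
$$E(x,z)=\sum_j\mu_j\,\phi_j\big(g_j(x),A_jz\big)+\frac\lambda2\sum_{i=1}^k\nu_iz_i^2 ,$$
where

- the weights satisfy $\mu_j\ge0$ and $\sum_j\mu_j\le1$;
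- each $\phi_j$ is a $p$-potential and each $g_j$ is an $r$-tuple of features;
- each $A_j$ is an $r\times k$ matrix whose rows have ℓ1 norm at most 1;
- $\nu_i=\sum_{j,\ell}\mu_j|A_{j\ell i}|$ is the *total weight* of variable $i$.

**Definition 5.** The *value* of a CEM is $h(x)=\min_{z\in[-1,1]^k}E(x,z)$. We write $\mathcal H_{p,\lambda}$ for the class of values of all CEMs, of every size.

Note that $\sum_i\nu_i\le r$. A variable with $\nu_i=0$ does not affect the energy, and we discard it. The arity limits only the number of linear forms in a term. Each form may involve any number of variables.

*Example 1.* Let $\varphi_p(t)=t_+^p/p$ for $t\le1$, continued with slope 1 for $t\ge1$. The *hinge potential* $\phi(\xi,u)=\varphi_p((\xi_1+u_1)/2)$ is a $p$-potential. Up to scaling, $p=1$ and $p=2$ give the potentials of hinge-loss Markov random fields [3].

## 5 Merged Inference Algorithm

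Algorithm 1 approximates the value of one CEM at one input. Here $\operatorname{clip}$ is the projection onto $[-1,1]$.

> **Algorithm 1: Infer$(E,x,T)$**
> 1. $z^{-1},z^0\leftarrow0$
> 2. For $t=0,\dots,T-1$:
>    - $y\leftarrow z^t+\theta_t(z^t-z^{t-1})$
>    - $v_{j\ell}\leftarrow\beta^{-1}\,\partial_{u_\ell}\tilde\phi_j(g_j(x),A_jy)$ for all $j,\ell$
>    - $z_i^{t+1}\leftarrow\operatorname{clip}\Big((1-\lambda/\beta)y_i-\sum_{j,\ell}\frac{\mu_jA_{j\ell i}}{\nu_i}v_{j\ell}\Big)$ for all $i$
> 3. Return $E(x,z^T)$

We use two parameter settings, each with an error bound $\delta_T$.

**Setting I** (any $p,\lambda$). Let $\tilde\phi_j(w)=\mathbb E\,\phi_j(w+\Gamma/T)$, where $\Gamma$ is standard Gaussian in $\mathbb R^{2r}$. Take $\beta=3rT^{2-p}$ and $\theta_t$ as in (2). Put $\delta_T=10r^2T^{-p}$.

**Setting II** ($p=2$, $\lambda>0$). Let $\tilde\phi_j=\phi_j$. Take $\beta=2$ and $\theta_t$ as in (3). Put $\delta_T=2re^{-T\sqrt{\lambda/2}}$.

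Now fix a sample $S$ of size $m$, and let $G\subseteq[-1,1]^m$ be the restriction of $\mathcal G$ to $S$. For $K\subseteq\mathbb R^m$ define
$$\Psi[K]=\operatorname{conv}\{\psi(g_1,\dots,g_r,u_1,\dots,u_r):\psi\in\Psi,\ g_\ell\in G,\ u_\ell\in K\}.$$
This set is symmetric and convex, since $\Psi=-\Psi$. Algorithm 2 repeats Algorithm 1 with all latent variables merged into a single set. It takes no model as input and is used only in the analysis.

> **Algorithm 2: MergedInfer$(G,T)$**
> 1. $Z_0\leftarrow\{0\}\subseteq\mathbb R^m$
> 2. For $t=0,\dots,T-1$: $\;Z_{t+1}\leftarrow\operatorname{conv}\operatorname{clip}\big(3Z_t+\Psi[3Z_t]\big)$
> 3. Return $Z_T$

## 6 Sample Complexity: Instantiations and Bounds

### 6.1 Convex Potentials

**Sufficient condition.** Comparing the two algorithms gives a bound for every feature class.

**Theorem 1.** *For every sample $S$ of size $m$, every $T\ge1$, and either parameter setting,*
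$$\mathfrak R_S(\mathcal H_{p,\lambda})\le\delta_T+(8r)^T\rho,\qquad\text{where }\ \rho=\sqrt2\,r\,\mathfrak R_S(\mathcal G)+C_r\,m^{-1/(2r+2)}$$
*and $C_r$ depends only on $r$.*

The proof is in Section 7. In particular, if the Rademacher complexity of the features tends to zero, then so does that of all CEMs built on them.

### 6.2 Hinge Potentials

The parity example of Section 2 extends to arbitrary labelings. In this subsection the features are affine.

**Definition 6.** A class *exactly shatters* $X$ *with gap* $\gamma$ if there are $v_0,v_1\in[-1,1]$ with $|v_1-v_0|\ge\gamma$ such that every map $X\to\{v_0,v_1\}$ is the restriction of a member of the class.

**Theorem 2.** *Suppose $\lambda=0$ or $p=2$, and put $\gamma(T)=e^{-12T\sqrt\lambda}/(128\,T^p)$. Let $n,s\ge1$. Values of CEMs with hinge potentials exactly shatter:*

*(a) a set of $s2^n$ points with gap $\gamma(2n)$, whenever $d\ge n+2^s$;*

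*(b) the cube $\{\pm1\}^n$ with gap $\gamma(3n^2)$, using only $2^{O(n\log n)}$ variables and terms.*

*Proof.* See Appendix A.

Theorem 1 and part (a) together give the main result.

**Theorem 3.** *There are $c,C,\varepsilon_0>0$, depending only on $r$, such that the following holds for $\varepsilon\le\varepsilon_0$. Let*
$$\tau=\begin{cases}\varepsilon^{-1/p}&\text{if }\lambda=0,\\ \lambda^{-1/2}\ln(1/\varepsilon)&\text{if }p=2\text{ and }\sqrt\varepsilon\le\lambda\le1.\end{cases}$$
*Then for every $d\ge\tau$,*
$$2^{c\tau}\log d\ \le\ m_{\mathcal H_{p,\lambda}}(\varepsilon)\ \le\ 2^{C\tau}\log d .$$
*The upper bound holds for all $d\ge2$. The lower bound holds even when the labels are exactly the values of a CEM with hinge potentials.*

*Proof.* See Appendix B.

*Remark 1.* The models in Theorem 2(a) have doubly exponential size. Part (b) shows that the difficulty persists for much smaller models. For $\lambda=0$ it rules out every bound that is polynomial in $1/\varepsilon$, $d$ and the logarithm of the model size.

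*Remark 2.* An optimization layer outputs the minimizer $z^*(x)$ instead of the value. In the second case of Theorem 3, consider the readouts $x\mapsto\sum_i\nu_ic_iz_i^*(x)$ with $|c_i|\le1$. Their sample complexity lies between $2^{c\tau}$ and $2^{C\tau}\log d$. This is also proved in Appendix B.

### 6.3 Deep Networks and Linear Programming Certificates

Two families of deep models become CEMs once their hidden nodes are treated as latent variables. In both there are $L\ge1$ hidden layers of arbitrary width. The incoming weights and bias of each hidden node have total ℓ1 norm at most 1. The output is $\langle c,y\rangle$, where $y$ is the last hidden layer and $\|c\|_1\le1$.

*Example 2 (input convex networks [2]).* Node $v$ computes $\varphi_v(\langle w_v,y\rangle+\langle a_v,z\rangle+g_v(x))$, where $y$ is the previous layer and $g_v$ is affine. The activation $\varphi_v$ is convex, nondecreasing and 1-Lipschitz, with $\varphi_v(0)=0$. The vectors $w_v$ and $c$ are nonnegative. The predictor maps $x\in[-1,1]^d$ to the minimum output over $z\in[-1,1]^k$.

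*Example 3 (the triangle relaxation [27]).* Take a ReLU network with weights of any sign, and a box $[\underline x,\overline x]\subseteq[-1,1]^d$. Interval propagation gives a range $[l_v,u_v]$ for each pre-activation. Replace the graph of each ReLU over that range by its convex hull, and minimize the output over the resulting polytope. The predictor maps the box to this certified lower bound.

**Theorem 4.** *There is a universal $C$ such that, for $\varepsilon\le1$, the classes of predictors in Examples 2 and 3 have Rademacher complexity at most $\varepsilon$ on every sample of size $m\ge2^{CL/\varepsilon}\log(2d)$.*

*Proof.* See Appendix C.

Thus ℓ1 constraints do remove the polynomial dependence on the dimension for these certificates, at every fixed depth and accuracy.

### 6.4 Non-Convex Potentials

The potential $-|z|$ drives a latent variable to $\pm1$. The minimization can then search over Boolean assignments, and gradient steps no longer approximate it.

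**Necessary condition: convexity.** Any failure of convexity has the same effect. Let $\varphi:[-1,1]\to\mathbb R$ be 1-Lipschitz with $\varphi(0)=0$. Let $\mathcal H_\varphi$ consist of the functions
$$x\mapsto\min_{z\in[-1,1]^k}\sum_j\mu_j\,\varphi(\ell_j(x,z))$$
on $[-1,1]^d$. Here $k$ is arbitrary, $\mu_j\ge0$, $\sum_j\mu_j\le1$, and each $\ell_j$ is affine with coefficients of total ℓ1 norm at most 1, including the constant.

**Theorem 5.** *If $\varphi$ is convex, then $m_{\mathcal H_\varphi}(\varepsilon)\le2^{O(1/\varepsilon)}\log(2d)$ for $\varepsilon\le1$. Otherwise there is an $\varepsilon>0$, depending only on $\varphi$, for which $m_{\mathcal H_\varphi}(\varepsilon)\ge2^{\Omega(d)}$.*

*Proof.* See Appendix D.

## 7 Proof of the Sufficient Condition

We show that Algorithm 1 is accurate, that Algorithm 2 contains all of its runs, and that the merged sets grow by a bounded factor per step.

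### 7.1 Accuracy of Inference

**Lemma 1.** *Algorithm 1 satisfies $0\le E(x,z^T)-h(x)\le\delta_T$. Moreover, $\beta^{-1}\partial_{u_\ell}\tilde\phi_j\in\Psi$ for all $j,\ell$.*

*Proof.* Give $\mathbb R^k$ the inner product $\sum_i\nu_iz_iz_i'$. Points of the cube satisfy $\|z\|_\nu^2\le r$, and projection onto the cube is coordinatewise clipping. The gradient in this inner product is the ordinary gradient with coordinate $i$ divided by $\nu_i$. Hence Algorithm 1 is the method of Section 3.2 applied to $F=\tilde E(x,\cdot)$, where $\tilde E$ has the potentials $\tilde\phi_j$. By Cauchy–Schwarz and the row bounds,
$$\sum_j\mu_j\|A_jz\|^2\le\sum_{j,\ell,i}\mu_j|A_{j\ell i}|\,z_i^2=\|z\|_\nu^2.\tag{4}$$

*Setting I.* Each $\tilde\phi$ is 1-Lipschitz and convex in $u$. We have $\mathbb E\|\Gamma\|^p\le2r$, so
$$|\tilde\phi-\phi|\le2rT^{-p}.$$
For $p=1$ this follows from the Lipschitz condition. For $p>1$ it follows from $|\phi(w+\Delta)-\phi(w)-\langle\nabla\phi(w),\Delta\rangle|\le\|\Delta\|^p$ and $\mathbb E\Gamma=0$.

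Gaussian integration by parts gives, for any fixed vector $b$,
$$\nabla^2\tilde\phi(w)=T\,\mathbb E\big[(\nabla\phi(w+\Gamma/T)-b)\,\Gamma^\top\big].$$
Take $b=0$ if $p=1$, and $b=\nabla\phi(w)$ otherwise. Then $\|\nabla^2\tilde\phi\|\le T^{2-p}\,\mathbb E\|\Gamma\|^p\le2rT^{2-p}$. By (4), $\nabla F$ is Lipschitz with constant $2rT^{2-p}+\lambda\le\beta$. Applying (2),
$$E(x,z^T)-h(x)\le4rT^{-p}+2\beta r/T^2\le10r^2T^{-p}.$$

*Setting II.* Here $F$ is $\lambda$-strongly convex, and by (4) its gradient is Lipschitz with constant $1+\lambda\le2$. The potentials are 1-Lipschitz and the regularizer is nonnegative, so $F(0)-F(z^*)\le\sqrt r$. Now (3) gives the bound.

In both settings $\partial_{u_\ell}\tilde\phi_j$ is $\beta$-Lipschitz and bounded in absolute value by $1\le\beta$. This proves the last claim. ∎

### 7.2 Containment in the Merged Sets

Run Algorithm 1 on each point of $S$, and regard each scalar that it computes as a vector in $\mathbb R^m$.

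**Lemma 2.** *The sets $Z_t$ are symmetric, convex, increasing, and contained in $[-1,1]^m$. For every CEM, every $t$ and every $i$, we have $z_i^t\in Z_t$.*

*Proof.* Symmetry is preserved because $\operatorname{clip}$ is odd. We have $Z_t\subseteq Z_{t+1}$ because $Z_t\subseteq3Z_t$, $0\in\Psi[3Z_t]$, and $\operatorname{clip}$ fixes $Z_t$.

We prove the last claim by induction. Suppose all $z_i^t$ and $z_i^{t-1}$ lie in $Z_t$. The number $\theta_t\in[0,1]$ is the same at all sample points, so $y_i\in3Z_t$. The rows of $A_j$ have ℓ1 norm at most 1, so $(A_jy)_\ell\in3Z_t$. By Lemma 1, $v_{j\ell}\in\Psi[3Z_t]$.

For each $i$, the coefficients $\mu_jA_{j\ell i}/\nu_i$ have absolute values summing to 1. The sum in the update of $z_i$ therefore lies in $\Psi[3Z_t]$, and so does its negative. Since $0\le1-\lambda/\beta\le1$, we obtain $z_i^{t+1}\in Z_{t+1}$. ∎

### 7.3 Proof of Theorem 1

**Lemma 3.** *For nonempty $K\subseteq[-3,3]^m$, we have $\mathfrak R(\Psi[K])\le\sqrt2\,r\,\mathfrak R(K)+\rho$.*

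*Proof.* For $0<\eta\le1$, the class $\Psi$ has an $\eta$-net $\Psi_0\subseteq\Psi$ in the supremum norm on $[-3,3]^{2r}$ with $\ln|\Psi_0|=O_r(\eta^{-2r})$ [14]. For $\psi\in\Psi_0$ put
$$X_\psi=\frac1m\sup_{g_\ell\in G,\ u_\ell\in K}\big\langle\sigma,\psi(g_1,\dots,g_r,u_1,\dots,u_r)\big\rangle .$$
By (1), $\mathbb EX_\psi\le\sqrt2\,r\,(\mathfrak R(G)+\mathfrak R(K))$.

Changing one sign changes $X_\psi$ by $O_r(1/m)$. By the bounded differences inequality, $X_\psi-\mathbb EX_\psi$ is sub-Gaussian with variance proxy $O_r(1/m)$. Hence
$$\mathfrak R(\Psi[K])\le\eta+\mathbb E\max_{\psi\in\Psi_0}X_\psi\le\sqrt2\,r\,(\mathfrak R(G)+\mathfrak R(K))+\eta+O_r(\eta^{-r}m^{-1/2}).$$
Take $\eta=m^{-1/(2r+2)}$. This fixes the constant $C_r$. ∎

**Theorem 1 (restated).** $\mathfrak R_S(\mathcal H_{p,\lambda})\le\delta_T+(8r)^T\rho$.

*Proof.* Let $R_t=\mathfrak R(Z_t)$. Clipping is 1-Lipschitz, so Lemma 3 gives
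$$R_{t+1}\le3R_t+3\sqrt2\,rR_t+\rho\le8rR_t+\rho .$$
Since $R_0=0$, it follows that $R_T\le\rho\,((8r)^T-1)/(8r-1)$.

By Lemma 2, the output of Algorithm 1 on any CEM lies in
$$\Psi[Z_T]+r\operatorname{conv}\{u^2/2:u\in Z_T\}.$$
The map $u\mapsto u^2/2$ is 1-Lipschitz on $[-1,1]$. This set therefore has complexity at most $(\sqrt2+1)rR_T+\rho\le(8r)^T\rho$. By Lemma 1, the restriction of every $h\in\mathcal H_{p,\lambda}$ is within $\delta_T$ of the set in every coordinate. ∎

## 8 Related Work

Norm-based bounds for feed-forward networks are well developed [4,5,13], and have recently been extended to deep variation spaces [17]. They give rates polynomial in $1/\varepsilon$. Theorem 3 shows that a single convex minimization changes this, even when the energy has one hidden layer. Magen and Shamir [15] found exponential size-independent rates in a different setting, for arbitrary Lipschitz functions of a Frobenius-bounded linear map.

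The closest work on optimization layers is that of Chen et al. [9]. They relate the convergence of unrolled gradient methods to generalization, for quadratic energies of fixed dimension. Bounds for equilibrium models assume strong monotonicity or contraction, and grow with the width or the parameter count [12,21]. Bounds for structured prediction [11], including those with latent variables [7], take the factor graph or feature map as given. Theorem 1 needs no strong convexity and is uniform over all sizes and structures.

For adversarial robustness, Yin et al. [29] treat the surrogate mentioned in Section 1. Xiao et al. [28] bound the complexity of the exact robust loss using entrywise matrix norms and the Euclidean radius of the perturbed data. On $[-1,1]^d$ that radius can be $\sqrt d$. Theorem 4 concerns the relaxed value, uses only row norms, and is logarithmic in $d$.

The proofs use several known techniques. Smoothing followed by acceleration is due to Nesterov [19], and step sizes given by ℓ1 sums appear in Pock and Chambolle [22]. Passing to convex hulls layer by layer is standard for Rademacher bounds [5]. Replacing a layer by one set-valued node, after rescaling its weights into convex combinations, is used for network abstraction by Prabhakar and Afzal [24] and by Sotoudeh and Thakur [26].

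The program behind Theorem 2(a) adapts Potechin's amortized branching programs [23], which are closely related to an argument of Razborov on submodular complexity measures. The program behind Theorem 2(b) uses the interpolation method of Cook and Mertz [10]. Each track carries the chain objective familiar from lower bounds for first-order methods [18]. Theorem 5 uses probabilistically checkable proofs of proximity [8,20].

## 9 Conclusion and Future Directions

Bounds on ℓ1 norms control the sample complexity of convex energy models of any size. Apart from the factor $\log d$, the logarithm of the sample complexity has the order of the iteration count of accelerated inference. For a fixed scalar potential, logarithmic dependence on the dimension holds exactly when the potential is convex.

Some questions remain. The constants $c$ and $C$ in Theorem 3 are far apart. For input convex networks with one hidden layer, Theorem 4 is tight, because the hinge energies with $p=1$ are such networks. We do not know whether the factor $L$ in its exponent is needed. It would also be useful to find natural structural assumptions, other than strong convexity, that restore polynomial rates.

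## A Proof of Theorem 2

A *permutation program of length $T\ge2$* has a finite state set $\Omega$. Step $t$ reads an input coordinate $x_{i_t}\in\{\pm1\}$ and applies the corresponding one of two permutations $\pi_t^{+1},\pi_t^{-1}$ of $\Omega$. Write $\pi_x$ for the composition of all steps. Each state $\omega$ has a *label* $g_\omega(x)$, which is either an input coordinate or a constant $\pm1$. The program *computes* $f:X\to\{0,1\}$, where $X\subseteq\{\pm1\}^d$, if
$$g_{\pi_x(\omega)}(x)=(-1)^{f(x)}g_\omega(x)\qquad\text{for all }x\in X,\ \omega\in\Omega .$$

**Lemma 4.** *Suppose $\lambda=0$ or $p=2$. There are $v_0,v_1\in[0,1]$, depending only on $T,p,\lambda$, with $v_1-v_0\ge\gamma(T)$ and the following property. If a program of length $T$ computes $f$, then some CEM with $4T|\Omega|$ hinge terms has value $v_{f(x)}$ at every $x\in X$.*

*Proof.* Introduce latent variables $z_{t,\omega}$ for $1\le t<T$. Let $z_{0,\omega}$ and $z_{T,\omega}$ both stand for $g_\omega(x)$. For each $t\in[T]$, $\omega\in\Omega$ and $b,e\in\{\pm1\}$, include the term
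$$\frac1{4T|\Omega|}\,\varphi_p\!\left(\frac12\cdot\frac{e\,(z_{t,\pi_t^b(\omega)}-z_{t-1,\omega})-(1-b\,x_{i_t})}{4}\right).$$
The inner fraction is an affine form of ℓ1 norm at most 1, so this is a CEM with hinge potentials. Each latent variable occurs in eight terms with coefficient $\pm1/4$. Its total weight is therefore $1/(2T|\Omega|)$.

Fix $x\in X$. Terms with $b\ne x_{i_t}$ vanish on the whole cube. The trajectories $\omega_t=\pi_t^{x_{i_t}}(\omega_{t-1})$ partition the variables into $|\Omega|$ chains $y_t=z_{t,\omega_t}$. Each chain has $|y_0|=1$ and $y_T=(-1)^{f(x)}y_0$.

*Case $\lambda=0$.* The energy is the average over chains of
$$\frac1{4p\,8^p\,T}\sum_{t=1}^T|y_t-y_{t-1}|^p .$$
By convexity, each chain is minimized by linear interpolation. Thus $v_0=0$ and $v_1=1/(4p(4T)^p)\ge\gamma(T)$.

*Case $p=2$, $\lambda>0$.* The energy is the average over chains of $Q/(512T)$, where
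$$Q=\sum_{t=1}^T(y_t-y_{t-1})^2+128\lambda\sum_{t=1}^{T-1}y_t^2 .$$
Define $\alpha>0$ by $\cosh\alpha=1+64\lambda$, so that $\alpha\le12\sqrt\lambda$. The stationarity equations $y_{t-1}+y_{t+1}=2y_t\cosh\alpha$ have the solution
$$y_t=\frac{y_0\sinh((T-t)\alpha)+y_T\sinh(t\alpha)}{\sinh(T\alpha)}.\tag{5}$$
It lies in $[-1,1]$ because $\sinh$ is superadditive on $[0,\infty)$, so it is the constrained minimizer. Summation by parts gives
$$Q=y_0(y_0-y_1)+y_T(y_T-y_{T-1})=2-2\,\frac{\sinh((T-1)\alpha)+(-1)^{f(x)}\sinh\alpha}{\sinh(T\alpha)}\in[0,4].$$
Finally, $\sinh(T\alpha)/\sinh\alpha=\sum_{j=0}^{T-1}e^{(T-1-2j)\alpha}\le Te^{T\alpha}$. Hence
$$v_1-v_0=\frac{\sinh\alpha}{128\,T\sinh(T\alpha)}\ge\gamma(T).\qquad∎$$

*Proof of Theorem 2(a).* For $a\in\mathbb F_2^n$ and $j\in[s]$, define a point $x(a,j)$. Its first $n$ coordinates are $(-1)^{a_i}$. It has one further coordinate for each $v\in\mathbb F_2^s$, equal to $(-1)^{v_j}$. Any remaining coordinates equal 1. Given a labeling $f$ of these $s2^n$ points, define $F:\mathbb F_2^n\to\mathbb F_2^s$ by $F(a)_j=f(x(a,j))$.

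Let $\Omega$ be the set of all tables $R:\mathbb F_2^n\to\mathbb F_2^s$. The label of $R$ is the input coordinate indexed by $v=R(0)$. The program has three phases.

1. For $i=1,\dots,n$: if $a_i=1$, translate the argument of the table by the $i$th unit vector.
2. Add $F$ to the table.
3. Repeat phase 1.

Phase 2 is a fixed permutation and can be absorbed into step $n$, so the length is $2n$. The program acts as
$$R\ \mapsto\ R(\cdot+a)\ \mapsto\ R(\cdot+a)+F\ \mapsto\ R+F(\cdot+a).$$
The entry at $0$ changes by $F(a)$, so the label is multiplied by $(-1)^{F(a)_j}$. The program therefore computes $f$, and Lemma 4 applies. ∎

*Proof of Theorem 2(b).* Write $x_i=(-1)^{a_i}$. Choose a power of two $q$ with $n+2\le q\le2n+2$. Let $F$ be the multilinear polynomial over $\mathbb F_q$ with $F(a)=f(x)$ for $a\in\{0,1\}^n$. Let $\zeta$ generate $\mathbb F_q^*$, and let $\Lambda:\mathbb F_q\to\mathbb F_2$ be $\mathbb F_2$-linear with $\Lambda(1)=1$.

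The states are pairs $(u,c)\in\mathbb F_q^n\times\mathbb F_2$, with label $(-1)^c$. One round is the map
$$(u,c)\mapsto\big(\zeta u+(1-\zeta)a,\ c+\Lambda(F(u))\big).$$
This is a fixed permutation followed by $n$ translations, each controlled by one input bit, so it takes $n$ steps. After $j$ rounds the first component is $a+\zeta^j(u-a)$. After $q-1$ rounds, $c$ has therefore increased by
$$\Lambda\Big(\sum_{t\in\mathbb F_q^*}F\big(a+t(u-a)\big)\Big)=\Lambda(F(a))=f(x).$$
Here the summand has degree at most $n\le q-2$ in $t$, we have $\sum_{t\ne0}t^i=0$ for $1\le i\le q-2$, and $q-1$ is odd.

The program has length $n(q-1)\le3n^2$ and $2q^n$ states. Since $\gamma$ is decreasing, Lemma 4 completes the proof. ∎

## B Proof of Theorem 3

*Upper bound.* Use Setting I if $\lambda=0$, and Setting II otherwise. Some $T=O_r(\tau)$ gives $\delta_T\le\varepsilon/6$. In both cases $1/\varepsilon\le2^{O(\tau)}$. Hence $m\ge2^{C\tau}\log d$, with $C$ large enough, gives $(8r)^T\rho\le\varepsilon/6$. Theorem 1 and Section 3.1 give the bound.

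*Lower bound.* Suppose a class exactly shatters $N$ points with gap $\gamma>4\varepsilon$. Draw $x$ uniformly from these points, and choose the target uniformly among the maps into $\{v_0,v_1\}$. With $m\le N/2$ examples, the test point is unseen with probability at least $1/2$. Its label is then independent of the sample, so any prediction has expected error at least $\gamma/2$. The expected error is thus at least $\gamma/4>\varepsilon$, while the target has error zero. Hence the sample complexity exceeds $N/2$.

Apply Theorem 2(a) with $n=\lfloor\tau/2000\rfloor$ and $s=\lfloor\log_2(d/2)\rfloor$. Both are positive when $\varepsilon_0$ is small, and $n+2^s\le d$.

- If $\lambda=0$, then $\gamma(2n)\ge1000\,\varepsilon/128>4\varepsilon$.
- If $\lambda\ge\sqrt\varepsilon$, then $e^{-24n\sqrt\lambda}\ge\varepsilon^{0.012}$ and $128(2n)^2\le\tau^2\le\varepsilon^{-1/2}\ln^2(1/\varepsilon)$. So $\gamma(2n)\ge\varepsilon^{0.52}/\ln^2(1/\varepsilon)>4\varepsilon$.

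In both cases the sample complexity exceeds $s2^{n-1}\ge2^{c\tau}\log d$. ∎

*Proof of Remark 2.* Strong convexity gives $\frac\lambda2\|z^T-z^*\|_\nu^2\le\delta_T$. Replacing $z^*$ by $z^T$ therefore changes a readout by at most $\sqrt{2r\delta_T/\lambda}$. As $\lambda\ge\sqrt\varepsilon$, this is at most $\varepsilon/6$ for some $T=O_r(\tau)$. By Lemma 2, readouts of $z^T$ lie in $rZ_T$, whose complexity is at most $(8r)^T\rho$. The upper bound follows as above.

For the lower bound, take the program of Theorem 2(a) with $s=1$, so that the labels $g_\omega$ are constant on the shattered set. Prepend an identity step, giving $T=2n+1$. Give $z_{1,\omega}$ the readout coefficient $g_\omega$, and give all other variables coefficient zero. By (5) the readout is
$$\frac{\sinh((T-1)\alpha)+(-1)^{f(x)}\sinh\alpha}{2T\sinh(T\alpha)} .$$
Readouts therefore exactly shatter $2^n$ points with gap at least $\gamma(T)$. Take the largest $n$ with $2n+1\le\tau/1000$ and argue as above. ∎

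## C Proof of Theorem 4

Both examples are instances of the following *layered problem*. There are free variables $z\in[-1,1]^k$ and node variables $y_v\in[-1,1]$, arranged in $M$ layers. Node $v$ has a triple of features $\xi_v(x)$ and a linear input $t_v=\langle w_v,y\rangle+\langle a_v,z\rangle$. Here $w_v$ is supported on the previous layer, is zero in the first layer, and satisfies $\|w_v\|_1+\|a_v\|_1\le1$. The constraint at $v$ is
$$\mathrm{lo}_v(\xi_v,t_v)\le y_v\le\mathrm{up}_v(\xi_v,t_v).$$
The functions $\mathrm{lo}_v$ and $-\mathrm{up}_v$ are convex in $t$, 1-Lipschitz in each variable, and at most 1 in absolute value at the origin. Whenever the earlier layers are feasible, the constraint at $v$ must define a nonempty subinterval of $[-1,1]$. The objective is to minimize $\langle c,y\rangle$, where $c$ is supported on the last layer and $\|c\|_1\le1$.

**Lemma 5.** *The optimal value of a layered problem, divided by $3(M+1)$, belongs to $\mathcal H_{1,0}$ with $r=3$.*

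*Proof.* Put $\kappa_v=|c_v|$ in the last layer, and $\kappa_u=\sum_v\kappa_v|w_{vu}|$ in earlier layers. These weights sum to at most 1 in each layer. Let
$$P_v=\max(0,\ \mathrm{lo}_v-y_v,\ y_v-\mathrm{up}_v),\qquad W=\langle c,y\rangle+\sum_v\kappa_vP_v .$$
Each $P_v$ is convex in $(t_v,y_v)$ and 1-Lipschitz in each of its five arguments. So $P_v/3$ is a 1-potential, and $W/(3(M+1))$ is a CEM in the variables $(y,z)$. On feasible points, $W$ equals the objective.

It remains to show that no infeasible point does better. Given any $(y,z)$, construct a feasible $(y',z)$ layer by layer, by projecting $y_v$ onto the interval determined by the new input $t_v'$. Then
$$|y_v'-y_v|\le P_v+|t_v'-t_v|\le P_v+\sum_u|w_{vu}|\,|y_u'-y_u| .$$
Let $D_i$ be the sum of $\kappa_v|y_v'-y_v|$ over layer $i$, with $D_0=0$. The inequality gives $D_i\le D_{i-1}+\sum_{v\text{ in layer }i}\kappa_vP_v$. Hence $\langle c,y'\rangle\le\langle c,y\rangle+D_M\le W(y,z)$. ∎

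*Proof of Theorem 4.* For Example 2, take $M=L$, $\mathrm{lo}_v=\varphi_v(t_v+g_v(x))$ and $\mathrm{up}_v=1$. The norm bound gives $|\mathrm{lo}_v|\le1$ on the cube. The true activations are feasible, and by monotonicity every feasible $y$ dominates them. Since $c\ge0$, the layered problem has the required value.

For Example 3, take $M=L+1$. The first layer holds the inputs, with constraints $\underline x_i\le y_i\le\overline x_i$. A hidden node with bias $b_v$ has features $(b_v,l_v,u_v)$ and
$$\mathrm{lo}_v=(t_v+b_v)_+,\qquad \mathrm{up}_v=\min_{\theta\in[0,1]}\Big[\theta(t_v+b_v)+\max\big((l_v)_+-\theta l_v,\ (u_v)_+-\theta u_v\big)\Big].$$
The function $\mathrm{up}_v$ is concave in $t_v$ and 1-Lipschitz in each variable. Each line in the minimum lies on or above the ReLU at both $l_v$ and $u_v$, and one of them is the chord between these points. So $\mathrm{up}_v$ equals the chord whenever $t_v+b_v\in[l_v,u_v]$.

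By induction on layers, feasibility of the earlier layers implies $t_v+b_v\in[l_v,u_v]$. The interval for $y_v$ is then nonempty and contained in $[(l_v)_+,(u_v)_+]\subseteq[0,1]$. The layered problem is thus exactly the triangle relaxation.

The bounds $l_v,u_v$ are outputs of ReLU networks in $(\underline x,\overline x)$ with depth at most $L$ and row norms at most 1. In both examples, then, the features have complexity at most $2^{O(L)}\sqrt{\log(2d)/m}$ [5,13]. Apply Lemma 5 and Theorem 1, with $T$ a sufficiently large multiple of $L/\varepsilon$. ∎

## D Proof of Theorem 5

If $\varphi$ is convex, extend it to a convex 1-Lipschitz function on $\mathbb R$. Then $\varphi(\xi+u)/2$ is a 1-potential, so $\frac12\mathcal H_\varphi\subseteq\mathcal H_{1,0}$ and Theorem 1 applies. Assume from now on that $\varphi$ is not convex.

**A proof system.** We use the existence of three-query proofs of proximity for arbitrary properties ([8]; [20, §7.2]). There is a universal $\eta_0>0$ such that, for every nonempty $Y\subseteq\{\pm1\}^d$, there are a $k$ and a distribution over predicates of three coordinates of $(x,z)\in\{\pm1\}^{d+k}$ with these properties:

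- if $x\in Y$, then some $z$ satisfies all the predicates;
- if $x$ has Hamming distance at least $d/4$ from $Y$, then every $z$ violates a random predicate with probability at least $\eta_0$.

Write each predicate as eight clauses, padding with trivially true ones. Replace each clause $a_1\vee a_2\vee a_3$ by the not-all-equal constraints $\mathrm{NAE}(a_1,a_2,w)$ and $\mathrm{NAE}(\neg w,a_3,\mathrm{false})$, with a fresh variable $w$. The pair is satisfiable exactly when the clause holds. We obtain a distribution over NAE constraints on literals and constants with the same two properties, for $\eta=\eta_0/16$.

**An energy for the proof system.** A continuous non-convex function is not midpoint convex. So there are $a$ and $b_0>0$ with $|a|+b_0\le1$ such that $\chi(t)=\frac12(\varphi(a+t)+\varphi(a-t))$ satisfies $\chi(b_0)<\chi(0)$. Let $b>0$ be the smallest minimizer of $\chi$ on $[0,b_0]$, and put $\psi(t)=\chi(bt)-\chi(b)$. This function is 1-Lipschitz, zero at $\pm1$, and positive on $(-1,1)$.

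Let $\delta=\eta\psi(0)/3$. By compactness there is a $K>0$ with $1-|t|\le\delta+K\psi(t)$ on $[-1,1]$. Define
$$B(u,v)=\psi\big((u-v)/2\big)+K\psi(u)+K\psi(v).$$
On Boolean arguments, $B(u,v)=\psi(0)\mathbf 1[u=v]$. In general, let $\hat u,\hat v$ be the signs of $u,v$. Rounding changes the first term by at most $\delta+\frac K2(\psi(u)+\psi(v))$, so
$$B(u,v)\ge\psi(0)\mathbf 1[\hat u=\hat v]-\delta .$$

Let $W(x,z)$ be the expectation, over a random NAE constraint, of the sum of $B$ over its three pairs. A satisfied constraint has one equal pair, and a violated constraint has three. Hence $\min_zW\le\psi(0)$ for $x\in Y$. For Boolean $x$ at distance at least $d/4$ from $Y$,
$$\min_zW\ge(1+2\eta)\psi(0)-3\delta=(1+\eta)\psi(0).$$
The function $W/(3+6K)+\chi(b)$ is a convex combination of terms $\varphi(a\pm b\ell)$, where $\ell$ is affine with ℓ1 norm at most 1. Its minimum over $z$ therefore belongs to $\mathcal H_\varphi$. It separates the two cases by $\gamma=\eta\psi(0)/(3+6K)$, at thresholds that do not depend on $Y$.

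**The lower bound.** By the Gilbert–Varshamov bound, there is a code in $\{\pm1\}^d$ with distance at least $d/4$ and $N+1=2^{\Omega(d)}$ words. Reserve one word and call the rest $X$. For $f:X\to\{\pm1\}$, let $Y$ consist of $f^{-1}(-1)$ and the reserved word. Let $h_f\in\mathcal H_\varphi$ be the function constructed above.

Draw $f$ uniformly, draw $x$ uniformly from $X$, and use the label $f(x)$. Since $|h_f|\le1$,
$$\mathbb E|h_f(x)-f(x)|=1-\mathbb E[f(x)h_f(x)]\le1-\gamma/2 .$$
Any learner has expected loss at least 1 on unseen points, and so at least $1-m/N$ overall. An excess loss of at most $\varepsilon=\gamma/4$ therefore requires $m\ge\gamma N/4=2^{\Omega(d)}$. ∎
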